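\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tm}{\mathrm{t}}
\newcommand{\cu}{\mathrm{c}}
\newcommand{\err}{\mathcal{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Paired Double Matching to Estimate Causal Effects on Event Timing at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some patients are cured, a treatment has one effect on the cure probability and another on the timing of the events that do occur. Li, Lanners and Engelhard (2026) estimate these effects by matching in two different metrics. They prove consistency when the whole survival curve is Lipschitz in the metric used. We assume only that the cure probability is H\"older in the cure metric and that the timing distribution is H\"older in the time metric. Subject to positivity, censoring and treatment may depend on all covariates in an arbitrary way. Let $a$ and $b$ be the ratios of dimension to smoothness for timing and for cure. We show that the minimax error for the timing effect at a point is of exact order $n^{-1/(2+a)}+n^{-2/(2+a+b)}$. Whenever $b>a$, this is polynomially smaller than the minimax error for the survival curve itself. The rate available without censoring is attainable if and only if $b\le a+2$. The estimator pairs subjects in the cure metric and pools the pairs in the time metric, using a moment equation from which both the cure probability and the censoring distribution cancel. It also estimates the cure effect at the minimax rate when $b\ge a$.
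\end{abstract}

\section{Introduction}

A treatment that prevents a relapse and a treatment that postpones it call for different clinical decisions. \citet{li2026} separate the two mechanisms by fixing a horizon $H$ and defining two heterogeneous treatment effects (HTE): an effect $\pi(x)$ on the probability of remaining event-free, and an effect $\Delta(x)$ on the mean event time among those who have an event. Different covariates may drive the two, so they form one matched group in a cure metric and another in a time metric, and compute a Kaplan--Meier curve in each. Their Theorem~1 gives consistency, provided that the conditional survival curve is locally Lipschitz in the metric used for matching.

This hypothesis ties the two mechanisms together again. The survival curve is $1-p(x)F(t\mid x)$, where $p$ is the event probability and $F$ is the \emph{latency}, the distribution of the event time among the non-cured. A time metric in which this curve is Lipschitz has to resolve every covariate that drives $p$. The hypothesis cannot simply be dropped: if censoring depends on covariates, matching on the timing covariates alone is inconsistent (Example~\ref{ex}). The known rates for matched Kaplan--Meier curves accordingly pay for both groups of covariates.

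We determine how much the cure mechanism has to cost when the target is timing. Suppose the latency is $\gamma$-H\"older in $r_\tm$ covariates and the cure probability is $\beta$-H\"older in $r_\cu$ covariates, where $\beta,\gamma\le1$ and the two groups may overlap in any way. Put $a=r_\tm/\gamma$ and $b=r_\cu/\beta$. Then the minimax error for $\Delta(x)$ is of order
\begin{equation}\label{eq:rate}
\rho_n=\max\bigl\{n^{-1/(2+a)},\ n^{-2/(2+a+b)}\bigr\}.
\end{equation}
The upper and lower bounds agree up to constants. No smoothness is required of the censoring distribution or of the propensity score, and none is required in time. Table~\ref{tab} gives examples.

\begin{table}[htbp]
\centering
\caption{Pointwise rates for Lipschitz components and disjoint covariate groups. The Kaplan--Meier rate is that of \citet{chen2019}, without its logarithm, and assumes smooth censoring. The middle column is the lower bound of Theorem~\ref{thm:lower}(b).}
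\label{tab}
\begin{tabular}{c|ccc}
\hline
$(r_\tm,r_\cu)$ & Matched Kaplan--Meier & Limit for the survival curve & Timing effect, $\rho_n$\\
\hline
$(1,3)$ & $n^{-1/6}$ & $n^{-1/5}$ & $n^{-1/3}$\\
$(2,6)$ & $n^{-1/10}$ & $n^{-1/8}$ & $n^{-1/5}$\\
$(1,9)$ & $n^{-1/12}$ & $n^{-1/11}$ & $n^{-1/6}$\\
\hline
\end{tabular}
\end{table}

The method rests on two observations. First, each subject has an observable ``exposure'', linear in the latency, such that the expected event count is $p(x)$ times the expected exposure, whatever the censoring distribution. A cross product of counts and exposures therefore has mean zero for any two subjects with the same $p$. Second, every wrong latency can be detected from these cross products on time intervals that depend neither on $p$ nor on the censoring. Pairs with entirely different cure probabilities and follow-up can thus be pooled without their signals cancelling.

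Our contributions are to (1) construct a paired estimator of the latency that estimates neither the cure probability nor the censoring distribution; (2) strengthen the consistency theorem of \citet{li2026} to the rate \eqref{eq:rate}, with each component smooth only in its own metric; (3) obtain the same rate in mean absolute error for general metrics and arbitrary covariate distributions; and (4) prove matching lower bounds, which locate a phase transition at $b=a+2$.

\section{Literature Review}

Matching in a metric that reflects variable importance was developed by \citet{parikh2022} and \citet{lanners2023}, and carried over to cure models by \citet{li2026}. Other approaches to HTE with censored outcomes include causal survival forests \citep{cui2023}, which estimate the survival and censoring curves as nuisances, and Bayesian tree ensembles for cure models \citep{linero2026}.

\paragraph{Local Kaplan--Meier Estimators and Cure Models}
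Local Kaplan--Meier estimators go back to \citet{beran1981}, and \citet{dabrowska1989} proved exponential bounds for them. \citet{chen2019} obtained the rate $(\log n/n)^{\alpha/(2\alpha+r)}$ for nearest neighbors in a metric space of dimension $r$, when the event and censoring densities are both $\alpha$-H\"older. The nonparametric estimators of the cure probability \citep{xu2014} and of the latency \citep{lopez2017} are functionals of Beran's curve. Semiparametric methods instead specify a model for the cure probability \citep{patilea2020} or for the latency \citep{musta2022}. We know of no earlier minimax rate for a nonparametric latency in the presence of a rougher or higher-dimensional cure probability.

\paragraph{Close Pairs and Minimax Rates}
The closest rate in the literature is due to \citet{gao2020}. For uncensored outcomes with a smooth treatment effect and a rough additive baseline, they obtain a rate of the same algebraic form as \eqref{eq:rate}, up to logarithms. The idea of keeping only very close pairs is taken from their work and from variance estimation \citep{shen2020}. In those problems the nuisance cancels on subtracting two outcomes. Pairs also remove a multiplicative nuisance from a hazard \citep{holt1974}. Neither cancellation applies to the cure-model hazard $p\,dF/(1-pF)$. Our moment equation has the cross-product form of \citet{mantel1959}, and its analysis uses a version of the Duhamel identity \citep{gill1990}. The lower bound uses mixtures over random signs, as in \citet{robins2009} and \citet{kennedy2024}; see \citet{hou2026} for treatment-effect lower bounds under a uniform design.

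\section{Setup and Estimands}

Each of $n$ independent, identically distributed subjects has covariates $X\in\mathcal X\subseteq\mathbb R^d$, a treatment $Z\in\{0,1\}$, potential event times $T(z)\in(0,\infty]$ and potential censoring times $C(z)\in[0,\infty]$. With $T=T(Z)$ and $C=C(Z)$, the data are $X$, $Z$,
\[
Y=\min(T,C,H),\qquad \delta=\I\{T\le\min(C,H)\}.
\]
Atoms are allowed, and a tie counts as an event. For $t\in[0,H]$ define
\begin{gather*}
p_z(x)=\Pr(T(z)\le H\mid X=x),\qquad G_z(t\mid x)=\Pr(C(z)\ge t\mid X=x),\\
F_z(t\mid x)=\Pr(T(z)\le t\mid T(z)\le H,\ X=x).
\end{gather*}
The HTE on the \textbf{cure probability} and on the \textbf{conditional mean event time} are
\begin{equation}\label{eq:estimands}
\pi(x)=p_0(x)-p_1(x),\qquad \Delta(x)=\int_0^H\{F_0(t\mid x)-F_1(t\mid x)\}\,dt .
\end{equation}
We write $\mathcal F$ for the set of distribution functions of probability measures on $(0,H]$, and $\|\cdot\|$ for the supremum norm on $[0,H]$. An \emph{interval} is any subinterval of $(0,H]$, with or without its endpoints.

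\subsection{Assumptions and Identification}

\begin{assumption}[Unconfoundedness and non-informative censoring]\label{as:id}
We have $\{T(0),T(1),C(0),C(1)\}\indep Z\mid X$, and $T(z)\indep C(z)\mid X$ for $z=0,1$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
For some $\kappa\in(0,1/4]$ and all $x,z$,
\[
\Pr(Z=z\mid X=x)\ge\kappa,\qquad G_z(H\mid x)\ge\kappa,\qquad \kappa\le p_z(x)\le1-\kappa .
\]
\end{assumption}

For an interval $J$ and a candidate latency $\Phi\in\mathcal F$, define the \emph{count} and the \emph{exposure} of subject $i$ by
\begin{equation}\label{eq:exposure}
N_i(J)=\delta_i\I\{Y_i\in J\},\qquad
A_i(J;\Phi)=\int_J\I\{Y_i\ge t\}\,d\Phi(t)+N_i(J)\,\Phi(Y_i-).
\end{equation}
Both lie in $[0,2]$.

\begin{proposition}\label{prop:identity}
Under Assumptions \ref{as:id} and \ref{as:pos}, for every interval $J$,
\[
\E[N_i(J)\mid X_i=x,Z_i=z]=p_z(x)\,\E[A_i(J;F_z(\cdot\mid x))\mid X_i=x,Z_i=z].
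\]
\end{proposition}

Consequently, for two subjects with the same event probability, the cross product
\begin{equation}\label{eq:psi}
\psi_{ij}(\Phi,J;\Phi',J')=A_i(J;\Phi)\,N_j(J')-N_i(J)\,A_j(J';\Phi')
\end{equation}
has mean zero when $\Phi$ and $\Phi'$ are their true latencies. The two subjects need not share a latency or a censoring distribution.

\subsection{Mixture Cure Model with Two Metrics}

Let $d_\tm$ and $d_\cu$ be measurable pseudometrics on $\mathcal X$, the time metric and the cure metric. If they are learned on a separate sample, all statements are conditional on that sample.

\begin{assumption}[Separate smoothness]\label{as:smooth}
For some $\beta,\gamma\in(0,1]$ and $L>0$, and all $x,x',z$,
\[
|p_z(x)-p_z(x')|\le L\,d_\cu(x,x')^\beta,\qquad
\|F_z(\cdot\mid x)-F_z(\cdot\mid x')\|\le L\,d_\tm(x,x')^\gamma .
\]
For some $r_\tm,r_\cu>0$, some $L_0\ge2$ and every $h\in(0,1]$, the space $\mathcal X$ has a measurable partition into at most $(L_0/h)^{r_\tm}$ sets of $d_\tm$-diameter at most $h$, and one into at most $(L_0/h)^{r_\cu}$ sets of $d_\cu$-diameter at most $h$.
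\end{assumption}

For the pointwise rate we use variable importance metrics. Changing the positive weights of such a metric only changes constants, so only the set of covariates with positive weight matters.

\begin{assumption}[Regular design]\label{as:design}
We have $\mathcal X=[0,1]^d$, $d_\tm(x,x')=\max_{j\in V_\tm}|x_j-x_j'|$ and $d_\cu(x,x')=\max_{j\in V_\cu}|x_j-x_j'|$, where $V_\tm$ and $V_\cu$ are sets of $r_\tm$ and $r_\cu$ coordinates. The coordinates in $V_\tm\cup V_\cu$ have a joint density with values in $[\kappa,1/\kappa]$.
\end{assumption}

The remaining covariates may have any distribution and may drive both treatment and censoring. In this model, Kaplan--Meier estimation in a group matched on $d_\tm$ can fail.

\begin{example}\label{ex}
Let the latency put mass $1/2$ on each of $H/4$ and $3H/4$, for every $x$. Let $p$ equal $1/4$ or $3/4$ according to an independent fair binary covariate, which the time metric rightly ignores. Subjects with $p=3/4$ have $C=H/2$ with probability $1/2$, and otherwise $C=H$. In a growing matched group, the Kaplan--Meier hazards at the two event times converge to $1/4$ and $5/19$. The estimated latency mass at $H/4$ then converges to $19/34$ instead of $1/2$.
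\end{example}

\section{Methodology}

The two arms are handled separately, so we drop the index $z$. Let $a=r_\tm/\gamma$ and $b=r_\cu/\beta$, let $\rho_n$ be as in \eqref{eq:rate}, and put
\[
\tau_n=n^{-1/(2+\max(a,b))}\ \ge\ \rho_n .
\]
Algorithm~\ref{alg} summarizes the three steps below.

\subsection{Forming Cells and Pairs}

Draw independent Poisson variables $n_1,n_2$ with mean $n/4$. The first $n_1$ subjects form the training set and the next $n_2$ form the estimation set. If $n_1+n_2>n$, all effects are estimated by zero. The Poisson sizes serve only to make counts in disjoint sets independent.

Use Assumption~\ref{as:smooth} to form three partitions of $\mathcal X$: \emph{time cells} of $d_\tm$-diameter at most $\rho_n^{1/\gamma}$, \emph{cure cells} of $d_\cu$-diameter at most $\rho_n^{1/\beta}$, and \emph{coarse cure cells} of $d_\cu$-diameter at most $\tau_n^{1/\beta}$. Let $k(x)$ be the time cell of $x$, and write $k(i)=k(X_i)$.

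Under Assumption~\ref{as:design} we take the largest dyadic cubes, in the coordinates $V_\tm$ or $V_\cu$, that meet these bounds. Let $h_\tm$ and $h_\cu$ be the sides of the time cells and the cure cells. We also cut $\mathcal X$ into \emph{blocks}, the dyadic cubes of side $\max(h_\tm,h_\cu)$ in the shared coordinates $V_\tm\cap V_\cu$. Each time cell and each cure cell lies in one block. If no coordinate is shared, or if Assumption~\ref{as:design} is not imposed, the only block is $\mathcal X$.

Within each set, arm and cure cell, pair the subjects in sample order: first with second, third with fourth, and so on. Pairs $(i,j)$ are ordered, and a leftover subject stays unpaired.

\subsection{Fitting the Latency}

Work in one block of the training set. Let $m_k$ be the number of subjects of the arm in time cell $k$, and let $D_k$ be the number of pairs whose first member is in that cell. Give the pair $(i,j)$ the weight $\lambda_{ij}=m_{k(i)}/D_{k(i)}$. Choose one latency $\tilde F_k\in\mathcal F$ for each time cell by minimizing
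\begin{equation}\label{eq:Q}
Q\bigl((\Phi_k)_k\bigr)=\sup_{(J_k,J'_k)_k}\Bigl|\sum_{(i,j)}\lambda_{ij}\,
\psi_{ij}\bigl(\Phi_{k(i)},J_{k(i)};\Phi_{k(j)},J'_{k(j)}\bigr)\Bigr| ,
\end{equation}
where the supremum is over two intervals for each time cell. Put $\tilde F(\cdot\mid x)=\tilde F_{k(x)}$.

As an endpoint of an interval moves within a gap between observed times, the sum in \eqref{eq:Q} is affine in the mass that the interval takes from that gap. It is therefore enough to use intervals that contain each gap entirely or not at all. Thus $Q$ is a maximum of finitely many linear functions of the masses of the observed times and the gaps. Minimizing it is a finite linear program, and a measurable minimizer exists.

\subsection{Matching and HTE Estimation}

Given a query point $x$, take the pairs of the estimation set whose first member lies in the time cell of $x$. Let $\hat F(\cdot\mid x)$ minimize over $\Phi\in\mathcal F$ the criterion
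\begin{equation}\label{eq:Qx}
Q_x(\Phi)=\sup_J\Bigl|\sum_{(i,j):\,k(i)=k(x)}\psi_{ij}\bigl(\Phi,J;\tilde F_{k(j)},(0,H]\bigr)\Bigr| .
\end{equation}
The second member of a pair may be far from $x$ in the time metric. For the event probability, sum over the estimation subjects of the arm in the coarse cure cell of $x$, and put
\begin{equation}\label{eq:phat}
\hat p(x)=\min\Bigl\{1,\ \frac{\sum_i\delta_i}{\sum_iA_i((0,H];\tilde F_{k(i)})}\Bigr\},
\end{equation}
with $\hat p(x)=0$ if the denominator vanishes. Substituting $\hat p_z$ and $\hat F_z$ in \eqref{eq:estimands} gives $\hat\pi$ and $\hat\Delta$. Substituting $\tilde F_z$ gives $\tilde\Delta$.

\begin{algorithm}[htbp]
\caption{Paired Double Matching}
\label{alg}
\begin{algorithmic}[1]
\Require Data, horizon $H$, metrics $d_\tm,d_\cu$ with their dimensions and exponents, query $x$
\State \textbf{Split and pair}: form the two sets and pair subjects within arms and cure cells.
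\State \textbf{Fit}: in each arm and block, minimize \eqref{eq:Q} on the training pairs.
\State \textbf{Match in the time metric}: in each arm, minimize \eqref{eq:Qx} on the estimation pairs.
\State \textbf{Match in the cure metric}: in each arm, compute \eqref{eq:phat}.
\State \textbf{Return}: $\hat\Delta(x)$ and $\hat\pi(x)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We first bound the errors and then show that the timing bounds cannot be improved. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa,L,L_0,\beta,\gamma,r_\tm,r_\cu$, and in particular not on $d$. All proofs are in the supplementary materials.

\subsection{Rates of Matching Estimation}

\begin{theorem}\label{thm:point}
Under Assumptions \ref{as:id}--\ref{as:design}, for every $x\in\mathcal X$ and every $n$,
\[
\E|\hat\Delta(x)-\Delta(x)|\lesssim H\rho_n,\qquad \E|\hat\pi(x)-\pi(x)|\lesssim\tau_n .
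\]
\end{theorem}

For the mean absolute error over the population, which is the criterion in the experiments of \citet{li2026}, no condition on the covariate distribution $P_X$ is needed. The next theorem covers discrete or dependent covariates, and metrics built from linear or nonlinear scores.

\begin{theorem}\label{thm:mae}
Under Assumptions \ref{as:id}--\ref{as:smooth}, with $\mathcal X$ as the only block,
\[
\E\int|\tilde\Delta-\Delta|\,dP_X\lesssim H\rho_n,\qquad \E\int|\hat\pi-\pi|\,dP_X\lesssim\tau_n .
\]
\end{theorem}

Pairing also gives consistency for the nearest-neighbor groups of \citet{li2026}, over their full range of group sizes.

\begin{proposition}\label{prop:knn}
Let Assumptions \ref{as:id} and \ref{as:pos} hold, and let $\Pr(d_\tm(X,x)<h)>0$ for all $h>0$. Suppose that $\|F_z(\cdot\mid x')-F_z(\cdot\mid x)\|\to0$ as $d_\tm(x',x)\to0$. Suppose also that some $d_\tm$-ball around $x$ is totally bounded for $d_\cu$, and that $p_z$ is uniformly $d_\cu$-continuous on it. In each arm, take the $2K$ nearest neighbors of $x$ in $d_\tm$, pair them so as to minimize the total $d_\cu$-distance, and minimize \eqref{eq:Q} with one time cell and unit weights. The resulting estimator of $\Delta(x)$ is consistent whenever $K\to\infty$ and $K=o(n)$.
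\end{proposition}

Under Assumption~\ref{as:pos}, the Lipschitz hypothesis of \citet[Theorem~1]{li2026} for a weighted Euclidean metric implies these continuity conditions with $d_\cu=d_\tm$. Example~\ref{ex} satisfies them too, although the Kaplan--Meier estimator is inconsistent there.

\subsection{Optimality of the Rates}

Fix $d$, $V_\tm$, $V_\cu$ and the constants in the assumptions. Let $\mathcal P$ be the set of laws satisfying Assumptions \ref{as:id}--\ref{as:design}. Let $\mathcal P'$ be the larger set obtained by dropping the condition on the density. The infima below are over all estimators.

\begin{theorem}\label{thm:lower}
For every $x\in\mathcal X$ and every $n$:
\begin{enumerate}
\item[(a)] $\inf_{\Delta^*}\sup_{\mathcal P}\E|\Delta^*-\Delta(x)|\gtrsim H\rho_n$;
\item[(b)] $\inf_{\pi^*}\sup_{\mathcal P}\E|\pi^*-\pi(x)|\gtrsim n^{-1/(2+b)}$;
\item[(c)] if $V_\tm$ and $V_\cu$ are disjoint, $\inf_{\Delta^*}\sup_{\mathcal P'}\E\int|\Delta^*-\Delta|\,dP_X\gtrsim H\rho_n$.
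\end{enumerate}
Parts (a) and (b) hold already for a randomized trial with uniform covariates.
\end{theorem}

Comparing Theorems \ref{thm:point} and \ref{thm:lower}, and the two exponents in \eqref{eq:rate}, gives the following.

\begin{corollary}
The minimax error for $\Delta(x)$ over $\mathcal P$ is of order $H\rho_n$. It is of order $Hn^{-1/(2+a)}$ if and only if $b\le a+2$. If $b\ge a$, the minimax error for $\pi(x)$ is of order $n^{-1/(2+b)}$, and Algorithm~\ref{alg} attains both rates.
\end{corollary}

Without censoring, one can average the event times of the non-cured neighbors in $d_\tm$ and obtain the rate $n^{-1/(2+a)}$, however rough $p$ may be. In the Lipschitz case, this rate survives arbitrary censoring exactly when there are at most two more cure covariates than timing covariates. Beyond this threshold a cure cell contains on average about $n\rho_n^{b}\to0$ subjects, so the optimal estimator leaves almost everyone unpaired.

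Since $\pi(x)$ is a difference of two survival probabilities, part (b) also bounds the uniform error of any estimator of the two survival curves. For $b>a$, the rate $\rho_n$ therefore cannot be deduced from a uniform error bound for those curves.

\section{Conclusion}

The effect of a treatment on event timing can be estimated more accurately than the survival curves that define it, without a model for censoring. Pairing in the cure metric and pooling in the time metric attains the exact minimax rate.

Several questions remain open. When $b<a$, our upper and lower bounds for the cure effect do not match. We take the metrics and the exponents as given, and we do not treat exponents above one. The linear programs have polynomial size when each block holds one time cell, as in Proposition~\ref{prop:knn} or when $V_\tm\subseteq V_\cu$ and $\beta\le\gamma$. In general \eqref{eq:Q} has exponentially many constraints, and we do not give an efficient algorithm for it. We have not studied the method numerically.

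\newpage
\appendix
\begin{center}
{\LARGE\textbf{Supplementary Materials}}
\end{center}

\section{PROOFS}

Until Section~\ref{sec:lower} we fix one arm. By Assumption~\ref{as:id}, given covariates and treatments, the subjects are independent and each has $T\indep C$. The law of subject $i$ is then described by the values $(p_i,F_i,G_i)$ of $(p_z,F_z,G_z)$ at $X_i$. A subscript minus denotes a left limit.

\subsection{Proof of Proposition \ref{prop:identity}}

Consider a subject with parameters $(p,F,G)$. Put $S=1-pF$ and $\mu(J)=\int_JG\,dF$. An event is observed in $dt$ with probability $pG\,dF$, and $\Pr(Y\ge t)=G(t)S(t-)$. Hence
\begin{equation}\label{eq:means}
\E N(J)=p\,\mu(J),\qquad \E A(J;\Phi)=\int_JG\,(S_-\,d\Phi+p\,\Phi_-\,dF).
\end{equation}
Write $e=\Phi-F$. Since $S_-+pF_-=1$,
\begin{equation}\label{eq:B}
\E A(J;\Phi)=\mu(J)+B(J),\qquad B(J):=\int_JG\,(S_-\,de+p\,e_-\,dF).
\end{equation}
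For $\Phi=F$ we have $B=0$, which proves the proposition. \qed

\subsection{Bounds for a Fixed Set of Pairs}

The first lemma is the key step. It shows that a wrong latency inflates the exposure on one interval and deflates it on another, simultaneously for all cure probabilities and censoring distributions.

\begin{lemma}\label{lem:sign}
Let $F,\Phi\in\mathcal F$ and $e=\Phi-F$. There are intervals $I^+$ and $I^-$, depending only on $F$, $\Phi$ and $\kappa$, such that for all $p\in[\kappa,1-\kappa]$ and all nonincreasing $G:(0,H]\to[\kappa,1]$,
\[
B(I^+)\ge\kappa^4\|e\|,\qquad B(I^-)\le-\kappa^4\|e\| .
\]
Moreover $|B(J)|\le2\|e\|/\kappa$ for every interval $J$.
\end{lemma}

\begin{proof}
Let $R$ be the signed measure $d(e/S)$. The product rule gives $d(e/S)=de/S+e_-\,p\,dF/(SS_-)$. So $B(J)=\int_Jw\,dR$, where $w=GSS_-$ is nonincreasing with values in $[\kappa^3,1]$. Therefore
\begin{equation}\label{eq:layer}
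B(J)=\int_0^1R\bigl(J\cap\{w>y\}\bigr)\,dy .
\end{equation}
Each set $J\cap\{w>y\}$ is an initial segment of $J$, and it equals $J$ for $y<\kappa^3$. The last claim follows because $|e/S|\le\|e\|/\kappa$.

The first claim is trivial if $e=0$. Otherwise, the argument uses only that $e$ is right-continuous, has bounded variation and vanishes at $0$ and $H$. Since $B$ is linear in $e$, we may assume that $\sup e=\|e\|$; in the other case apply the argument to $-e$ and exchange the two intervals.

Choose $v$ with $e(v)\ge\|e\|/2$, and let $I^+=\{t\le v:e>0\text{ on }[t,v]\}$. Either $I^+=(u,v]$ with $e(u)\le0$, or $I^+=[u,v]$ with $e(u-)\le0$. In both cases every initial segment of $I^+$ has nonnegative $R$-measure, and $R(I^+)\ge\|e\|/2$. By \eqref{eq:layer}, $B(I^+)\ge\kappa^3\|e\|/2\ge\kappa^4\|e\|$.

Next put $S_*=1-(1-\kappa)F$ and $s=\sup(e/S_*)\ge\|e\|$. This supremum is attained at some point $v'$ or as a left limit at some $v'$. Let $I^-$ be $(v',H]$ in the first case and $[v',H]$ in the second. Let a superscript $\circ$ denote the value at $v'$ or the left limit at $v'$, respectively. The ratio $S_*/S$ is nonincreasing because $p\le1-\kappa$. So on $I^-$,
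\[
\frac eS\le s\,\frac{S_*}{S}\le s\Bigl(\frac{S_*}{S}\Bigr)^\circ=\Bigl(\frac eS\Bigr)^\circ ,
\]
and the right side is at least $\kappa\|e\|$. Hence every initial segment of $I^-$ has nonpositive $R$-measure. As $e(H)=0$, we also have $R(I^-)\le-\kappa\|e\|$. Now apply \eqref{eq:layer}.
\end{proof}

In the rest of this subsection we condition on the covariates and treatments. We fix disjoint pairs and weights $\lambda_{ij}\ge0$ that depend only on them. For each time cell $k$ choose a reference latency $F^*_k\in\mathcal F$, and put
\[
\epsilon_{ij}=|p_i-p_j|+\|F_i-F^*_{k(i)}\|+\|F_j-F^*_{k(j)}\| .
\]

\begin{lemma}\label{lem:mean}
Compute $\mu_i,B_i$ from $(p_i,F^*_{k(i)},G_i)$ and $\Phi$. Compute $\mu_j,B_j$ from $(p_i,F^*_{k(j)},G_j)$ and $\Phi'$, with the same $p_i$. Then
\[
\bigl|\E\psi_{ij}(\Phi,J;\Phi',J')-p_i\{B_i(J)\mu_j(J')-\mu_i(J)B_j(J')\}\bigr|\lesssim\epsilon_{ij}.
\]
\end{lemma}

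\begin{proof}
If the two subjects had exactly the stated parameters, the difference would vanish, by independence, \eqref{eq:means} and \eqref{eq:B}. It remains to bound the change in \eqref{eq:means} when $pF$ changes by a function of norm $\epsilon$. The functions $G$ and $\Phi_-$ are monotone with values in $[0,1]$. Writing each as the integral of the indicators of its level sets shows that $G\I_J$ and $G\Phi_-\I_J$ are averages of indicators of intervals. Their integrals against $d(pF)$ thus change by at most $2\epsilon$. The term $\int_JGS_-\,d\Phi$ changes by at most $\epsilon$. All four factors in $\E\psi_{ij}$ are bounded by $2$, so the claim follows.
\end{proof}

\begin{lemma}\label{lem:noise}
Suppose that the argument $(\Phi,J)$ used for each paired subject is either fixed or equal to one of $M\ge1$ free parameters, according to a fixed assignment. Then, with the supremum over the free parameters,
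\[
\E\sup\Bigl|\sum_{(i,j)}\lambda_{ij}(\psi_{ij}-\E\psi_{ij})\Bigr|\lesssim\Bigl(M\sum_{(i,j)}\lambda_{ij}^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
By linearity the latencies can be restricted to point masses. The supremum is then over finitely many real parameters, and it is measurable for the completed law.

The pairs are independent. By Gaussian symmetrization it suffices to bound $\E\sup|\sum\lambda_{ij}\xi_{ij}\psi_{ij}|$ given the data, where the $\xi_{ij}$ are independent standard normal variables. At any one parameter value the expected absolute value is $\lesssim(\sum\lambda_{ij}^2)^{1/2}$, so by symmetry we may drop the absolute value.

We use the Sudakov--Fernique inequality \citep[Theorem~7.2.11]{vershynin2018}: if centered Gaussian processes satisfy $\E(U_s-U_t)^2\le\E(V_s-V_t)^2$ for all $s,t$, then $\E\sup U\le\E\sup V$. Since $\psi_{ij}$ is a Lipschitz function of $(A_i,N_i,A_j,N_j)\in[0,2]^4$, it reduces the problem to bounding
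\[
\E\sup\sum_i\lambda_i(\xi_iN_i+\xi_i'A_i).
\]
Here the sum is over paired subjects, $\lambda_i$ is the weight of the pair containing $i$, and $\xi_i,\xi_i'$ are independent standard normal variables. Subjects with a fixed argument contribute zero. The rest of the supremum splits into a sum of $M$ suprema, one for each free parameter. Now
\[
A_i(J;\Phi)=\int\bigl(\I\{u\in J\}\I\{Y_i\ge u\}+\delta_i\I\{Y_i\in J\cap(u,H]\}\bigr)\,d\Phi(u).
\]
So each of the $M$ suprema is at most a sum of three terms $\sup_I|\sum_i\lambda_i\chi_i\I\{Y_i\in I\}|$, where $I$ ranges over intervals and $\chi_i$ is $\xi_i\delta_i$, $\xi_i'$ or $\xi_i'\delta_i$. Sort the subjects by $Y_i$ and apply Doob's maximal inequality to the partial sums. Each term has expectation $\lesssim(\sum_i\lambda_i^2)^{1/2}$, with the sum over the subjects assigned to that parameter. The Cauchy--Schwarz inequality over the $M$ parameters finishes the proof.
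\end{proof}

\begin{lemma}\label{lem:fixed}
(i) Let $(\tilde F_k)$ minimize \eqref{eq:Q} over $M_\tm$ time cells, and put $\err_k=\|\tilde F_k-F_k^*\|$. Then
\[
\E\sum_{(i,j)}\lambda_{ij}\err_{k(i)}\lesssim\sum_{(i,j)}\lambda_{ij}\epsilon_{ij}+\Bigl(M_\tm\sum_{(i,j)}\lambda_{ij}^2\Bigr)^{1/2}.
\]
(ii) Suppose that \eqref{eq:Qx} involves $D\ge1$ pairs. Then, conditionally also on the training set,
\[
\E\|\hat F(\cdot\mid x)-F^*_{k(x)}\|\lesssim D^{-1/2}+\frac1D\sum_{(i,j)}\bigl(\epsilon_{ij}+\err_{k(j)}\bigr).
\]
\end{lemma}

\begin{proof}
(i) Let $\bar Q$ be the criterion \eqref{eq:Q} with each $\psi_{ij}$ replaced by its mean, and let $W=\sum\lambda_{ij}\epsilon_{ij}$. Lemma~\ref{lem:mean} gives $\bar Q((F_k^*))\lesssim W$.

Now take any $(\Phi_k)$, and let $I_k^\pm$ be the intervals of Lemma~\ref{lem:sign} for $F_k^*$ and $\Phi_k$. Set $J_k=I_k^+$ for all $k$. We average two choices of the other intervals: $J_k'=I_k^-$ for all $k$, with weight $1-\eta$, and $J'_k=(0,H]$ for all $k$, with weight $\eta=\kappa^5/4$. For each second member $j$, the average of $\mu_j(J')$ is at least $\eta\kappa$. The average of $B_j(J')$ is at most
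\[
\bigl\{-(1-\eta)\kappa^4+2\eta/\kappa\bigr\}\,\|\Phi_{k(j)}-F^*_{k(j)}\|\le0 .
\]
So for every pair, the average of $p_i\{B_i\mu_j-\mu_iB_j\}$ is at least $\eta\kappa^6\|\Phi_{k(i)}-F^*_{k(i)}\|$. By Lemma~\ref{lem:mean},
\begin{equation}\label{eq:coercive}
\sum_{(i,j)}\lambda_{ij}\|\Phi_{k(i)}-F^*_{k(i)}\|\lesssim\bar Q((\Phi_k))+W .
\end{equation}
Because $(\tilde F_k)$ minimizes $Q$, we have $\bar Q((\tilde F_k))\le\bar Q((F_k^*))+2\sup|Q-\bar Q|$. Insert this in \eqref{eq:coercive} and apply Lemma~\ref{lem:noise} with the $2M_\tm$ parameters $(\Phi_k,J_k)$ and $(\Phi_k,J_k')$. Letting these vary independently only enlarges the supremum.

(ii) Define $\bar Q_x$ in the same way, and let $W'=\sum(\epsilon_{ij}+\err_{k(j)})$. For each second member, $\mu_j((0,H])\ge\kappa$ and $|B_j((0,H])|\le2\err_{k(j)}/\kappa$. Lemma~\ref{lem:mean} gives $\bar Q_x(F^*_{k(x)})\lesssim W'$. With $J=I^+$ it also gives $D\|\Phi-F^*_{k(x)}\|\lesssim\bar Q_x(\Phi)+W'$ for every $\Phi$. Conclude as in (i), using Lemma~\ref{lem:noise} with $M=1$.
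\end{proof}

\subsection{Proof of Theorems \ref{thm:point} and \ref{thm:mae}}

The event $n_1+n_2>n$ has exponentially small probability and the losses are bounded. We may therefore analyze the procedure as if it drew from an infinite sequence of subjects. The covariates of the arm in the two sets then form independent Poisson processes with intensity
\[
\nu(dx)=\tfrac n4\Pr(Z=z\mid X=x)\,P_X(dx)\asymp nP_X(dx).
\]
Take $F_k^*$ to be the latency at some point of time cell $k$. Then $\|F(\cdot\mid x)-F^*_{k(x)}\|\le L\rho_n$ for all $x$, and $\epsilon_{ij}\le3L\rho_n$ for all pairs. By \eqref{eq:rate},
\begin{equation}\label{eq:balance}
n\rho_n^{2+a}\ge1,\qquad n^2\rho_n^{2+a+b}\ge1,\qquad n\tau_n^{2+b}\ge1 .
\end{equation}
Let $\nu_{kl}$ be the $\nu$-mass of the intersection of time cell $k$ with cure cell $l$, and let $\nu_{k\cdot}$ and $\nu_{\cdot l}$ be the masses of the two cells. Cells of mass zero are omitted. We need three more lemmas. The first counts pairs.

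\begin{lemma}\label{lem:count}
Let $s_k=\sum_l\nu_{kl}\min(1,\nu_{\cdot l})$. In either set, $\E[1/\max(D_k,1)]\lesssim1/s_k$.
\end{lemma}

\begin{proof}
Cure cell $l$ contains a Poisson number $U$ of subjects, with mean $u=\nu_{\cdot l}$, and so $P=\lfloor U/2\rfloor$ pairs. Since $P\ge U\I\{U\ge2\}/3$,
\[
\E P\ge u(1-e^{-u})/3\ge u\min(1,u)/5 .
\]
Also $\Var P\le u\min(1,u)$. For $u<1$ this follows from $P^2\le U(U-1)$, and for $u\ge1$ from $|P-U/2|\le1/2$. Given $P$, the number of these pairs whose first member lies in time cell $k$ is binomial with success probability $q=\nu_{kl}/u$. Its mean is $q\E P$, and its variance is at most $q\E P+q^2\Var P\le6q\E P$. Different cure cells are independent, so $\E D_k\ge s_k/5$ and $\Var D_k\le6\E D_k$. Chebyshev's inequality now gives
\[
\E\frac1{\max(D_k,1)}\le\frac2{\E D_k}+\Pr\bigl(D_k<\tfrac12\E D_k\bigr)\le\frac{26}{\E D_k}. \qedhere
\]
\end{proof}

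The second bounds the average error of the training fit.

\begin{lemma}\label{lem:block}
Consider a block of $\nu$-mass $v$ that contains $M_\tm$ time cells and $M_\cu$ cure cells. Then
\[
\frac1v\sum_k\nu_{k\cdot}\,\E\err_k\lesssim\rho_n+\sqrt{\frac{M_\tm}{v}}+\frac{\sqrt{M_\tm M_\cu}}{v}.
\]
\end{lemma}

\begin{proof}
Let $V=\sum_km_k^2/\max(D_k,1)$. The weights $\lambda_{ij}=m_{k(i)}/D_{k(i)}$ satisfy
\[
\sum\lambda_{ij}\err_{k(i)}=\sum_{k:D_k>0}m_k\err_k,\qquad\sum\lambda_{ij}\le\sum_km_k,\qquad\sum\lambda_{ij}^2\le V .
\]
For the remaining cells, $\sum_{k:D_k=0}m_k\err_k\le\sqrt{M_\tm V}$, since $\err_k\le1$. Lemma~\ref{lem:fixed}(i) and Jensen's inequality give
\[
\E\sum_km_k\err_k\lesssim\rho_nv+\sqrt{M_\tm\,\E V}.
\]
The count $m_k$ is Poisson with mean $\nu_{k\cdot}$. So replacing $m_k$ by $\nu_{k\cdot}$ on the left costs at most $\sum_k\sqrt{\nu_{k\cdot}}\le\sqrt{M_\tm v}$.

It remains to show that $\E V\lesssim v+M_\cu$. From $m_k^2\le2\nu_{k\cdot}^2+2(m_k-\nu_{k\cdot})^2$ and Lemma~\ref{lem:count} we get $\E V\lesssim v+\sum_k\nu_{k\cdot}^2/s_k$. By the Cauchy--Schwarz inequality,
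\[
\sum_k\frac{\nu_{k\cdot}^2}{s_k}\le\sum_k\sum_l\frac{\nu_{kl}}{\min(1,\nu_{\cdot l})}=\sum_l\max(\nu_{\cdot l},1)\le v+M_\cu . \qedhere
\]
\end{proof}

The third treats the ratio \eqref{eq:phat}. For a set $\Omega$ with $\nu(\Omega)>0$, let
\[
\bar\err(\Omega)=\frac1{\nu(\Omega)}\int_\Omega\E\err_{k(x')}\,\nu(dx').
\]

\begin{lemma}\label{lem:cure}
If $x$ lies in the coarse cure cell $\Omega$, then $\E|\hat p(x)-p(x)|\lesssim\tau_n+\nu(\Omega)^{-1/2}+\bar\err(\Omega)$.
\end{lemma}

\begin{proof}
Condition on the training set and on the covariates of the $m$ estimation subjects in $\Omega$, and suppose $m\ge1$. Let $\bar\delta$, $\bar A$ and $\bar\mu$ be the averages of $\delta_i$, $A_i((0,H];\tilde F_{k(i)})$ and $\int G_i\,dF_i$. Then $\bar\mu\ge\kappa$. Considering the cases $\bar A\ge\kappa/2$ and $\bar A<\kappa/2$ separately gives
\[
|\hat p(x)-p(x)|\le\frac2\kappa\bigl(|\bar\delta-p(x)\bar\mu|+|\bar A-\bar\mu|\bigr).
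\]
By \eqref{eq:means}, \eqref{eq:B}, the last claim of Lemma~\ref{lem:sign} and independence, the conditional mean of the right side is $\lesssim m^{-1/2}+\tau_n+\rho_n+m^{-1}\sum_i\err_{k(i)}$. If $m=0$, the error is at most one. Given $m$, the covariates are independent draws from $\nu$ normalized on $\Omega$. Finally $\E\max(m,1)^{-1/2}\lesssim\nu(\Omega)^{-1/2}$ and $\rho_n\le\tau_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
In the coordinates $V_\tm\cup V_\cu$, the measure $\nu$ has a density of order $n$. So $\nu_{k\cdot}\asymp n\rho_n^a$ and $\nu_{\cdot l}\asymp n\rho_n^b$. In each block, therefore, $M_\tm/v\asymp1/(n\rho_n^a)$ and $M_\cu/v\asymp1/(n\rho_n^b)$. Lemma~\ref{lem:block} and \eqref{eq:balance} show that $\bar\err\lesssim\rho_n$ on every block.

Within a block, at least one of the two partitions does not subdivide the shared coordinates. Hence, under Lebesgue measure normalized on the block, the time cell and the cure cell of a point are independent. By the density bounds, $\nu_{kl}/\nu_{\cdot l}\asymp\nu_{k\cdot}/v$ for all cells $k,l$ of the block. It follows that
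\begin{equation}\label{eq:cell}
\bar\err(\Omega)\lesssim\rho_n\quad\text{for every cure cell }\Omega,
\end{equation}
and hence for every union of cure cells. A coarse cure cell is such a union, and its mass is $\asymp n\tau_n^b\ge\tau_n^{-2}$. Lemma~\ref{lem:cure} gives $\E|\hat p(x)-p(x)|\lesssim\tau_n$.

For the latency we use Lemma~\ref{lem:fixed}(ii), and the trivial bound $1$ when $D=0$. By \eqref{eq:balance},
\[
s_{k(x)}\asymp n\rho_n^a\min(1,n\rho_n^b)\ge\rho_n^{-2},
\]
so Lemma~\ref{lem:count} gives $\E\max(D,1)^{-1/2}\lesssim\rho_n$. Now condition on the number of estimation subjects in each cure cell and on the covariates of all first members. This determines which pairs enter \eqref{eq:Qx}. Each second member is still a draw from $\nu$ normalized on its cure cell, independent of the training set. By \eqref{eq:cell}, each $\err_{k(j)}$ has conditional mean $\lesssim\rho_n$. Therefore $\E\|\hat F(\cdot\mid x)-F(\cdot\mid x)\|\lesssim\rho_n$. Applying both bounds to both arms in \eqref{eq:estimands} proves the theorem.
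\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mae}]
There is one block, with $v\asymp n$, $M_\tm\lesssim\rho_n^{-a}$ and $M_\cu\lesssim\rho_n^{-b}$. Lemma~\ref{lem:block} and \eqref{eq:balance} give $\bar\err(\mathcal X)\lesssim\rho_n$. Since $P_X\asymp\nu/v$, the bound for $\tilde\Delta$ follows. For $\hat\pi$, integrate Lemma~\ref{lem:cure} against $\nu/v$. There are $\lesssim\tau_n^{-b}$ coarse cure cells, so $v^{-1}\sum_\Omega\nu(\Omega)^{1/2}\lesssim(n\tau_n^b)^{-1/2}\le\tau_n$. The terms $\bar\err(\Omega)$ average to $\bar\err(\mathcal X)\lesssim\tau_n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:knn}}

By the law of large numbers, every $d_\tm$-ball around $x$ contains a positive limiting fraction of the subjects in each arm. As $K=o(n)$, the radius of the matched group tends to zero in probability. Take $F^*=F(\cdot\mid x)$. Then $\max_i\|F_i-F^*\|\to0$ in probability over the group.

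Fix $h>0$, and partition the ball in the hypothesis into $M(h)$ sets of $d_\cu$-diameter at most $h$. When the group lies in the ball, pairing within these sets leaves at most $M(h)$ subjects. The optimal pairing thus has mean $d_\cu$-distance at most $h+O(M(h)/K)$. Since $h$ is arbitrary and $p$ is bounded and uniformly continuous, the mean of $|p_i-p_j|$ over the pairs tends to zero in probability. So $K^{-1}\sum\epsilon_{ij}\to0$ in probability, and in mean because it is bounded. Lemma~\ref{lem:fixed}(i) with $M_\tm=1$ gives $\E\|\tilde F-F^*\|\to0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use Le Cam's bound together with Pinsker's inequality \citep[Chapter~2]{tsybakov2009}, in the following form. Suppose a parameter is constant on the support of each of two priors, its two values differ by $g$, and the two mixture laws of the data have Kullback--Leibler divergence at most $1/2$. Then the absolute error of any estimator, averaged over the two priors, is at least $g/4$.

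Treatment is assigned by a fair coin. Let $F_\theta$ put mass $f_1=\frac12+\theta$ on $H/4$ and $f_2=\frac12-\theta$ on $3H/4$. Its mean is $H(1-\theta)/2$. The control arm always has $p=1/2$, $\theta=0$ and $C=H$. The constructions below concern the treated arm, and $c_0>0$ is a sufficiently small constant.

\paragraph{The regression terms.}
Let $X$ be uniform. For $\epsilon>0$ put
\[
\chi(x')=\bigl(1-d_\tm(x',x)/(\epsilon/L)^{1/\gamma}\bigr)_+ .
\]
Then $\epsilon\chi$ is $\gamma$-H\"older with constant $L$, and $\Pr(\chi(X)>0)\lesssim\epsilon^a$. Take $p=1/2$, $C=H$ and $\theta=\pm\epsilon\chi$. The divergence is $\lesssim n\epsilon^{2+a}$, and the two values of $\Delta(x)$ differ by $H\epsilon$. The choice $\epsilon=c_0n^{-1/(2+a)}$ proves (a) when $b\le a+2$. For (b), take $\theta=0$ and perturb $p=1/2$ by the corresponding bump in $d_\cu$. The divergence is $\lesssim n\epsilon^{2+b}$, and we choose $\epsilon=c_0n^{-1/(2+b)}$.

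Now let $b>a+2$ and $\epsilon=c_0n^{-2/(2+a+b)}$.

\paragraph{Hiding the latency from a single subject.}
Let $C$ take values in $\{H/8,H/2,H\}$, and write $g_1=\Pr(C\ge H/2)$ and $g_2=\Pr(C=H)$. The observation $(Y,\delta)$ has five possible values. Its law is an affine function of
\begin{equation}\label{eq:four}
g_1,\qquad f_1\,pg_1,\qquad g_2-f_1\,pg_2,\qquad f_2\,pg_2 ,
\end{equation}
which are the probabilities of being at risk and of having an observed event at $H/4$ and at $3H/4$. Define
\[
\bar g_1=\frac34,\qquad \bar g_2=\frac38+\frac{f_1}{8f_2},\qquad
c_1=\frac3{16f_1}-\frac{\bar g_1}2,\qquad c_2=\frac1{8f_2}-\frac{\bar g_2}2 .
\]
These are smooth functions of $\theta$ near zero, with $\bar g_2(0)=1/2$ and $c_1(0)=c_2(0)=0$. For $|\zeta|\le2^{r_\cu/2}$ and $|\theta|\le\eta\epsilon$, let $P_{\theta,\zeta}$ be the law of $(Y,\delta)$ with latency $F_\theta$ and
\[
p=\tfrac12+\epsilon\zeta,\qquad g_k=\bar g_k(\theta)+c_k(\theta)\,\zeta/\epsilon\quad(k=1,2).
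\]
The vector $(p,f_1,g_1,g_2)$ is within $O(\eta+\epsilon)$ of $(\frac12,\frac12,\frac34,\frac12)$. At the latter point the five outcome probabilities are $\frac14,\frac3{16},\frac3{16},\frac18,\frac14$. Fix $\eta\in(0,1)$ and $c_0$ so small that $1\ge g_1\ge g_2\ge1/4$, $p\in[1/4,3/4]$, and all five probabilities are at least $1/16$. This family has two properties.

\begin{enumerate}
\item[(P1)] If $\zeta$ is random with $\E\zeta=0$ and $\E\zeta^2=1$, then $\E P_{\theta,\zeta}$ does not depend on $\theta$. Indeed $\E g_k=\bar g_k$ and $\E[pg_k]=\bar g_k/2+c_k$, so the four quantities in \eqref{eq:four} have means $\frac34,\frac3{16},\frac38,\frac18$.
\item[(P2)] $\mathrm{KL}(P_{\theta,\zeta},P_{-\theta,-\zeta})\lesssim\epsilon^2$. Indeed $c_k(\theta)+c_k(-\theta)=O(\theta^2)$, so all of $p,f_1,g_1,g_2$ differ by $O(\epsilon)$ between the two laws, and the outcome probabilities are bounded below.
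\end{enumerate}

\paragraph{Proof of (a).}
Let $X$ be uniform, and let $\phi(u)=\prod_j\cos(\pi u_j/2)\,\I\{|u_j|<1\}$ on $\mathbb R^{r_\cu}$. Then $\sum_{l\in\mathbb Z^{r_\cu}}\phi(u-l)^2=1$, and at most $2^{r_\cu}$ terms are nonzero. With independent fair signs $\sigma_l$, put
\[
\zeta(x')=\sum_l\sigma_l\,\phi(x'_{V_\cu}/h-l).
\]
At every point $\E\zeta=0$, $\E\zeta^2=1$ and $|\zeta|\le2^{r_\cu/2}$. Also $|\zeta(x')-\zeta(x'')|\lesssim\min\{1,d_\cu(x',x'')/h\}$. So we may take $h\asymp\epsilon^{1/\beta}$ such that $p=\frac12+\epsilon\zeta$ is $\beta$-H\"older with constant $L$.

Under the prior $\Pi_\pm$, draw the signs and give a treated subject at $x'$ the law $P_{\pm\eta\epsilon\chi(x'),\,\zeta(x')}$. Both priors are supported on $\mathcal P$. The value of $\Delta(x)$ is constant under each, and the two values differ by $\eta\epsilon H$.

Condition on the covariates and treatments, whose law is the same under both priors. Join two treated subjects if their $d_\cu$-distance is less than $2h$. Different connected components depend on disjoint sets of signs, so both mixture laws factor over the components. There are three cases.
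\begin{itemize}
\item If $\chi$ vanishes on the whole component, its two laws coincide.
\item If the component is a single subject, its two laws coincide by (P1).
\item For any other component, couple the signs $\sigma$ under $\Pi_+$ with $-\sigma$ under $\Pi_-$. By joint convexity of the divergence and (P2), the component contributes $\lesssim\epsilon^2$ times its size.
\end{itemize}
Let $\ell_i$ be the number of other subjects in the component of a treated subject $i$. A component of the third kind contains some $i$ with $\chi(X_i)>0$, and its size is at most $2\ell_i$. Hence the total divergence is
\[
\lesssim\epsilon^2\,\E\sum_{i:Z_i=1}\I\{\chi(X_i)>0\}\,\ell_i .
\]
Put $q=n(4h)^{r_\cu}\asymp n\epsilon^b$. Since $b>a+2$, we have $n\epsilon^b\le c_0^b$, so $q\le1/2$ for small $c_0$. Given $(X_i,Z_i)$, the expected number of self-avoiding paths of length $s$ starting at $i$ is at most $q^s$. Thus the conditional mean of $\ell_i$ is at most $2q$, and the divergence is
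\[
\lesssim\epsilon^2\cdot n\epsilon^a\cdot n\epsilon^b=c_0^{2+a+b}.
\]
For small $c_0$ it is at most $1/2$, which proves (a).

\paragraph{Proof of (c).}
Choose $M\asymp\epsilon^{-a}$ points $u_k\in[0,1]^{V_\tm}$ at mutual distances at least $(2\epsilon/L)^{1/\gamma}$. Set $\theta=\omega_k\eta\epsilon$ at $u_k$, where $\omega\in\{-1,1\}^M$.

If $b\le a+2$, take $\epsilon=c_0n^{-1/(2+a)}$, $p=1/2$ and $C=H$, and let $X_{V_\tm}$ be uniform on the $u_k$. Changing one $\omega_k$ gives divergence $\lesssim n\epsilon^2/M\asymp c_0^{2+a}$.

If $b>a+2$, take $\epsilon=c_0n^{-2/(2+a+b)}$. Choose points $v_{kl}\in[0,1]^{V_\cu}$, for $k\le M$ and $l\le M'$, with $MM'\asymp\epsilon^{-b}$ and mutual distances at least $(2\epsilon/L)^{1/\beta}$. Let $(X_{V_\tm},X_{V_\cu})$ be uniform on the points $(u_k,v_{kl})$. At such a point use the law $P_{\omega_k\eta\epsilon,\sigma_{kl}}$, and mix over independent fair signs $\sigma_{kl}$. By (P1) and (P2), as above, changing $\omega_k$ gives divergence $\lesssim\epsilon^2$ times the expected number of subjects at $u_k$ who share their point $v_{kl}$ with another subject. This is $\lesssim\epsilon^2n^2/(M^2M')\asymp c_0^{2+a+b}$.

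In both cases the remaining coordinates of $X$ are set to zero. The functions $\theta$ and $p$ extend to the whole cube with the same H\"older constants and bounds, by McShane's extension followed by truncation. Off the support we put $C=H$. All these laws lie in $\mathcal P'$. Now give $\omega$ the uniform prior. For each $k$, apply the two-point bound to $\omega_k$ with the other signs fixed. It shows that any estimator has Bayes error $\gtrsim H\epsilon$ at every support point with time coordinates $u_k$. Averaging over the support proves (c). \qed

\end{document}
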